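\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\epsilon}
\newcommand{\Nopt}{\mathsf{N}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\head}[1]{\medskip\noindent\textbf{$\diamond$ #1:}}
\renewcommand{\thesection}{\Roman{section}}

\title{\bf Tight Round Bounds for Linear Graph Filtering\\ with Compressed Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We characterize the number of compressed communication rounds that a network needs to apply an arbitrary continuous function $f$ of its mixing matrix to the agents' vectors. Average consensus is one such task. We study linear protocols whose coefficients are common to all agents, in the worst case over networks and over compression operators with relative error $\omega$. For $\omega\in[1/2,1)$ and small accuracy $\eps$, the answer is $(D+(R+1)\log(1/\eps))/(1-\omega)$. Here $D$ adds up the polynomial degrees of $f$ on spectral windows over a range of scales, and $R$ is a numerical Hankel rank. The upper and lower bounds agree up to absolute constants and a fixed power of $\eps$. The lower bound already holds for random sparsification on rings. As consequences, heat diffusion keeps its accelerated round count up to an additive $\log^2(1/\eps)$, whereas wave propagation loses a logarithmic factor under every such protocol.
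\end{abstract}

\section{Introduction}

Each of $n$ agents in a network with mixing matrix $\m W$ holds a vector $\m x_i\in\R^d$, the $i$-th row of a matrix $\m X$. Given a continuous \emph{filter} $f:[-1,1]\to[-1,1]$, agent $i$ must approximate the $i$-th row of
\begin{equation}\label{eq:task}
f(\m W)\,\m X,
\end{equation}
while sending only compressed messages to its neighbors.

Average consensus is the case of a narrow low-pass filter. Other choices of $f$ give diffusion, denoising, linear solves and spectral projection~\cite{shuman}. With exact messages, the round complexity of linear protocols is the degree $T$ of a polynomial approximation of $f$. The linear-time consensus method of Olshevsky~\cite{olshevsky} is an instance of this principle.

Polynomial acceleration, however, amplifies compression errors. For spectral gap $\delta$, the error-feedback method of~\cite{choco} tolerates any relative error $\omega<1$, but its time bound scales as $\delta^{-2}$. Toghani and Uribe~\cite{scg} added momentum and obtained time linear in $n$, under the restriction $\omega=O(n^{-2})$. They also conjectured a trade-off between speed and compression. Yang et al.~\cite{ascent} allowed every $\omega$ by compressing each message repeatedly~\cite{fcc}, and reached consensus in $O(\delta^{-1/2}\log(1/\delta)\log(1/\eps)/(1-\omega))$ rounds. The same device implements any filter in $O(T\log(T/\eps)/(1-\omega))$ rounds. It amounts to sending logarithmically many digits per entry, a precision that also suffices for the Lanczos method~\cite{mms}. Work on quantized graph filters~\cite{nobre,saad,zheng} optimizes bit allocation or error feedback within given recursions. To our knowledge, it gives no lower bound valid for all recursions.

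This leaves a basic question: which accelerated computations survive compression, and what do the others cost? We answer it for every filter, within the class of linear protocols with agent-independent coefficients. Our contributions are the following.
\begin{itemize}
\item We give a complexity measure, defined by approximation properties of $f$ alone, and a protocol that attains it on every network and for every contractive compression operator.
\item We prove a lower bound for each individual filter. It matches up to absolute constants and a fixed power of $\eps$, for all small $\eps$ and all $\omega\in[1/2,1)$. When $\eps\ge T^{-O(1)}$, the change in accuracy is only a constant factor.
\item We evaluate the measure on examples. The overhead relative to exact communication ranges from a constant to the full factor $\log(T/\eps)$.
\end{itemize}

Section~\ref{sec:setup} contains the model, the algorithm and the theorems. Section~\ref{sec:analysis} proves them, Section~\ref{sec:examples} works out the examples, and Section~\ref{sec:end} concludes.

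\head{Notation} Let $\Lambda=[-1,1]$. Every complex number equals $\cos(\theta+\ii s)$ for a real $\theta$ and a unique $s\ge0$, which we call its \emph{height}. The mean of a function over a period, or over the unit circle, is $\avg{\cdot}$. The arcsine and semicircle laws on $\Lambda$ are $\mu$ and $\mu'$, so $\mu'\le2\mu$. We write $\sigma_k$ for the $k$-th largest singular value and $H^2,H^\infty$ for the Hardy spaces of the unit disc. The \emph{outer function} $O$ with continuous boundary modulus $A>0$ satisfies $O,1/O\in H^\infty$ and $\log O(0)=\avg{\log A}$. The letters $c,C$ denote positive absolute constants that may change between lines.

\section{Problem Setup, Algorithm, \& Results}\label{sec:setup}

\head{Communication Network} The matrix $\m W$ is symmetric and doubly stochastic, and its off-diagonal entries are supported on the edges of a fixed connected graph. Our upper bounds use only that $\m W$ is symmetric with spectrum in $\Lambda$. A \emph{ring} is a cycle with weight $1/2$ on each edge.

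\head{Compression Operator} Fix $\omega\in(0,1)$ and put $B=\log(1/\omega)$. Conditionally on the past, each call to the operator $Q$ satisfies
\begin{equation}\label{eq:Q}
\E\|Q(\m v)-\m v\|^2\le\omega^2\|\m v\|^2 .
\end{equation}
Bias is allowed. Compressing the remaining residual $\ell$ times and adding up the messages gives an operator $Q^\ell$ with parameter $\omega^\ell$, at the price of $\ell$ rounds~\cite{fcc}.

\begin{example}\label{ex:Q}
The operator $\mathrm{rand}_k$ keeps $k$ random coordinates and has $\omega^2=1-k/d$. The operator $\mathrm{drop}$ returns $\m 0$ with probability $\omega^2$, and $\m v$ otherwise. Both satisfy \eqref{eq:Q} and
\begin{equation}\label{eq:moments}
\E Q(\m v)=(1-\omega^2)\m v,\qquad \E\|Q(\m v)\|^2=(1-\omega^2)\|\m v\|^2 .
\end{equation}
We take their randomness to be independent across agents and rounds.
\end{example}

\head{Protocols} A \emph{linear protocol} with $N$ rounds has the form
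\begin{equation}\label{eq:protocol}
\m V(t)=a_t\m X+\sum_{s<t}(a_{ts}\m I+b_{ts}\m W)\m Q(s),\quad
\m Q(t)=Q(\m V(t)),\quad
\m Y=c_0\m X+\sum_{t=1}^N(c_t\m I+c_t'\m W)\m Q(t).
\end{equation}
Here $Q$ acts row by row, and the real coefficients may depend on $f,\eps,\omega$. Memory is unrestricted. The consensus methods of~\cite{olshevsky,choco,scg,ascent} all have this form. The protocol has \emph{accuracy} $\eps$ if $\E\|\m Y-f(\m W)\m X\|_F^2\le\eps^2\|\m X\|_F^2$ for all $\m X$. Let $\Nopt(f,\eps)$ be the least $N$ for which one protocol has accuracy $\eps$ for all networks and all operators satisfying \eqref{eq:Q}.

\head{Algorithm} Our protocols are sums of linear read-outs from several runs of Algorithm~\ref{alg}. Its parameters are three real power series in a delay variable $w$. The series $b$ sets the momentum. It comes from a conformal map, as in classical semi-iterative methods~\cite{nv}. The series $a$ removes the predictable part of each message, and $\beta$ shapes the compression error, as in noise-shaping quantizers~\cite{gc}. The design principle is that the contour $\{1/b(w):|w|=1\}$ approaches the spectrum only where $f$ is hard to approximate.

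\begin{algorithm}[ht]
\caption{Noise-Shaped Gossip}\label{alg}
\textbf{input:} vectors $\m x_i$; series $a,b,\beta$ with $a_0=\beta_0>0$ and $b_0=0$; integers $K,\ell$.
\begin{algorithmic}[1]
\FOR{$t=0,\dots,K-1$, at all agents $i$ in parallel}
\STATE $\m v_i(t):=a_0^{-1}\big[\m x_i1_{t=0}+\sum_{s<t}\big(\beta_{t-s}\m e_i(s)-a_{t-s}\m q_i(s)+(ab)_{t-s}\sum_j\m W_{ij}\m q_j(s)\big)\big]$
\STATE Form $\m q_i(t):=Q^\ell(\m v_i(t))$ and exchange it with the neighbors
\STATE $\m e_i(t):=\m q_i(t)-\m v_i(t)$, \quad $\m u_i(t):=\sum_{s\le t}a_{t-s}\m q_i(s)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\head{Complexity of a Filter} Fix $f$ and $\eps\in(0,1/2]$. The \emph{local degree} $\tau(\theta,s)$ is the least degree of a real polynomial $p$ such that
\[
|p|\le2\ \text{ on }\Lambda,\qquad |p(\cos x)-f(\cos x)|\le\eps\ \text{ for }|x-\theta|\le s .
\]
Then $T=\tau(0,\pi)$ is the round complexity without compression. We assume $T\ge1$, since otherwise no communication is needed. Put
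\begin{equation}\label{eq:D}
L=\log\frac T\eps,\qquad s_0=\min\Big\{1,\Big(\frac LT\Big)^{1/4}\Big\},\qquad
D=\int_{s_0}^{2\pi}\avg{\tau(\cdot,s)}\,\frac{ds}{s}.
\end{equation}
Thus $D$ adds, over dyadic scales, the degree needed on a random window of that scale. Note that $T\log2\le D\le T\log(2\pi/s_0)$.

Let $\hat f_k$ be the Fourier coefficients of $f(\cos\theta)$. The Hankel matrix $\m H_f=(\hat f_{j+l+1})_{j,l\ge0}$ has norm at most $\max|f|$. Let $R$ be the number of its singular values above $\eps$, so that $R\le T$. Finally, set
\[
\Gamma=D+(R+1)\log(1/\eps).
\]

\head{Comparison} Table~\ref{tab} compares repeated compression with the consequences of our theorems. The precise assumptions are in Section~\ref{sec:examples}.

\begin{table}[ht]
\centering\small
\caption{Rounds for small $\eps$ and $\omega\in[1/2,1)$. The last two columns omit a factor $1/(1-\omega)$.}\label{tab}
\begin{tabular}{llll}\toprule
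Filter & Exact messages & Repeated compression & This work\\\midrule
$e^{-t(1-\lambda)}$, $t\ge\log\frac1\eps$ & $O\big(\sqrt{t\log(1/\eps)}\big)$ & $O\big(\sqrt{t\log(1/\eps)}\log\frac t\eps\big)$ & $O\big(\sqrt{t\log(1/\eps)}+\log^2\frac1\eps\big)$\\[2pt]
$|\lambda|$ & $\Theta(1/\eps)$ & $O(\eps^{-1}\log\frac1\eps)$ & $\Theta(1/\eps)$\\[2pt]
Bands of widths $\pi p_j$, fixed $\eps$ & $\Theta(1/\eta)$ & $O(\eta^{-1}\log\frac1\eta)$ & $\Theta\big(\eta^{-1}(1+\sum_jp_j\log\frac1{p_j})\big)$\\[2pt]
$\cos(k\arccos\lambda)$ & $k$ & $O(k\log\frac k\eps)$ & $\Theta(k\log\frac k\eps)$\\\bottomrule
\end{tabular}
\end{table}

\head{Main Results} In both theorems $f:\Lambda\to[-1,1]$ is continuous, $\omega\in(0,1)$, and $T,D,\Gamma$ are computed at accuracy $\eps$. We begin with the regime in which local degrees alone decide the cost.

\begin{theorem}[Inverse-polynomial accuracy]\label{thm:poly}
For every $\alpha>0$ there are $c_\alpha,C_\alpha,T_\alpha>0$ such that, if $T\ge T_\alpha$ and $T^{-\alpha}\le\eps\le1/2$, then
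\[
\Nopt(f,2\eps)\le C_\alpha\Big(T+\frac DB\Big),\qquad \Nopt(f,\eps/2)\ge c_\alpha\Big(T+\frac DB\Big).
\]
\end{theorem}

\begin{theorem}[All small accuracies]\label{thm:all}
There are absolute constants $c,C,\eps_0>0$ such that, if $\eps\le\eps_0$ and $T\ge1$, then
\[
\Nopt(f,\sqrt\eps)\le C\Big(T+\log\frac1\eps+\frac\Gamma B\Big),\qquad \Nopt(f,\eps^2)\ge c\Big(T+\frac\Gamma B\Big).
\]
For $\omega\in[1/2,1)$, both right-hand sides are of order $\Gamma/(1-\omega)$.
\end{theorem}

Both lower bounds remain true for protocols that only have to work on rings, with one of the operators of Example~\ref{ex:Q}.

\section{Convergence Analysis}\label{sec:analysis}

Lemmas~\ref{lem:contour}--\ref{lem:rational} prepare the upper bounds, and Lemmas~\ref{lem:pencil}--\ref{lem:R} the lower bounds. We often use that $L\ge\log2$ and that $T$, $1/\eps$ and $1/s_0$ are at most $e^{CL}$. We also need two elementary facts.

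\emph{Cutoffs.} For a symmetric $2\pi$-periodic set $S$, let $\chi_{S,M}$ be the convolution of $1_S$ with the kernel $\cos^{2M}(x/2)$, normalized to mean one. It is a polynomial of degree at most $M$ in $\cos\theta$, it takes values in $[0,1]$ on $\R$, and $1-\chi_{S,M}=\chi_{S^c,M}$. We have $|\cos\frac{x+\ii s}2|^2=1-\sin^2\frac x2+\sinh^2\frac s2$ and $\avg{\cos^{2M}(x/2)}\ge1/(3M)$. Hence
\begin{equation}\label{eq:cut}
|\chi_{S,M}(\theta+\ii s)|\le3M\exp\big(Ms^2-M\dist(\theta,S)^2/10\big),\qquad|s|\le1 .
\end{equation}

\emph{Divided differences.} For a polynomial $p$, regard $p[x,y]=(p(x)-p(y))/(x-y)$ as the kernel of an operator from $L^2(\mu')$ to $L^2(\mu)$. The Chebyshev polynomials satisfy $\mathsf T_k[x,y]=\mathsf U_{k-1}(y)+2\sum_{j=1}^{k-1}\mathsf T_j(x)\mathsf U_{k-1-j}(y)$. In the orthonormal Chebyshev bases, the operator is therefore $\m H_p$ with its rows multiplied by $2$ or $2\sqrt2$. This gives
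\begin{equation}\label{eq:dd}
2\sigma_k(\m H_p)\le\sigma_k(p[\cdot,\cdot])\le3\sigma_k(\m H_p).
\end{equation}

\head{Upper Bounds} A \emph{profile} is an even, $2\pi$-periodic, $1$-Lipschitz function $\rho:\R\to(0,1]$.

\begin{lemma}\label{lem:contour}
For every profile $\rho$ there is an injective map $\varphi$ on the closed unit disc, analytic except for a simple pole at $0$ and with real Laurent coefficients, such that:
\begin{enumerate}
\item[(a)] Every value $\cos(\theta+\ii s)$ of $\varphi$ has height $s\ge c\rho(\theta)^2$. On the unit circle, $s\le\rho(\theta)^2$ and $|\varphi|,|\varphi'|\le C$.
\item[(b)] If $s\ge\rho(\theta)^2$, then $\cos(\theta+\ii s)=\varphi(w)$ for some $w$ with $s/2\le\log(1/|w|)\le s$.
\item[(c)] On the unit circle, $\dist(\varphi,\Lambda)\ge c\min\rho^4$, and $A=|\varphi|/\dist(\varphi,\Lambda)$ satisfies $\avg{\log A}\le C(1+\avg{\log(1/\rho)})$.
\end{enumerate}
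\end{lemma}

\begin{proof}
Define
\[
h(\theta)=c_1\int_\R\big(\rho(x)^2/4-(\theta-x)^2\big)_+^3\,\rho(x)^{-5}\,dx .
\]
The integrand vanishes unless $\frac23\rho(\theta)\le\rho(x)\le2\rho(\theta)$, and it is at least $c\rho(\theta)$ when $|x-\theta|\le\rho(\theta)/4$. So $h$ is even, periodic and comparable to $c_1\rho^2$, and $|h''|\le Cc_1$.

Let $F(\zeta)=\hat h_0+2\sum_{k\ge1}\hat h_ke^{\ii k\zeta}$. Its real part equals $h$ on $\R$ and is positive in the upper half-plane. Since $\sum_kk|\hat h_k|\le C\max|h''|$, we can fix $c_1$ so that $|F'|\le1/4$ and $h\le\rho^2/4$.

For $\operatorname{Im}\xi\ge0$, the map $\zeta\mapsto\xi+\ii F(\zeta)$ is a contraction of the closed upper half-plane. Its fixed point $\zeta(\xi)$ has positive imaginary part, is analytic and injective in $\xi$, and satisfies $|\zeta'-1|\le1/3$. It commutes with $\xi\mapsto\xi+2\pi$ and with $\xi\mapsto-\bar\xi$. Put $\varphi(e^{\ii\xi})=\cos\zeta(\xi)$. The pole at $0$ is simple because $\zeta(\xi)-\xi$ is bounded.

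For $\zeta=\theta+\ii s$ and $\xi=\zeta-\ii F(\zeta)$, we have $\operatorname{Im}\xi=s-\operatorname{Re}F(\zeta)$. Therefore
\[
\tfrac34s-h(\theta)\le\operatorname{Im}\xi\le\min\{s,\tfrac54s-h(\theta)\},
\]
which gives (a) and (b). For (c), use $\dist(\cos(\theta+\ii s),\Lambda)\ge\max\{s^2/2,\ s|\sin\theta|\}$, together with $2/3\le d\theta/d\xi\le4/3$ for real $\xi$.
\end{proof}

For a random matrix series $\m Z(w)=\sum_t\m Z(t)w^t$, write $\|\m Z\|_*^2=\E\sum_t\|\m Z(t)\|_F^2$.

\begin{lemma}\label{lem:alg}
Let $\rho$ be a profile and $b=1/\varphi$. Let $\beta\in H^\infty$ have real coefficients, with $|\beta|\le1$ and $\beta(0)>0$. There are a series $a$ and an integer
\[
\ell\le1+\frac CB\Big(1+\avg{\log(1/\rho)}+\log\frac1{\beta(0)}\Big)
\]
with the following property. For every $K$, the matrices $\m U(0),\dots,\m U(K-1)$ computed by Algorithm~\ref{alg} are the first Taylor coefficients of
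\begin{equation}\label{eq:U}
\m U(w)=(\m I-b(w)\m W)^{-1}\big(\m X+\beta(w)\m E(w)\big),\qquad \m E(w)=\sum_{t<K}\m E(t)w^t .
\end{equation}
Moreover, $\|\m E\|_*\le\|\m X\|_F$ and $\|\m U\|_*\le C(\min\rho)^{-4}\|\m X\|_F$.
\end{lemma}

\begin{proof}
Let $O$ be the outer function with modulus $A\ge1$. Put $\gamma=\beta(0)/O(0)\le1$, $a=\gamma O$ and $\ell=\lceil\log(3/\gamma)/B\rceil$. Lemma~\ref{lem:contour}(c) gives the bound on $\ell$.

Since $\m V(t)=\m Q(t)-\m E(t)$ and $a_0=\beta_0$, line 2 of the algorithm says that $a(\m I-b\m W)\m Q=\m X+\beta\m E$ modulo $w^K$. This proves \eqref{eq:U}. For $\lambda\in\Lambda$, the function $1/(1-\lambda b)$ lies in $H^\infty$ and has modulus at most $A$ on the circle. So $|a(1-\lambda b)|^{-1}\le1/\gamma$ in the disc. By Parseval's identity, the $K$ messages satisfy $\|\m Q\|_*\le(\|\m X\|_F+\|\m E\|_*)/\gamma$. It follows that
\[
\|\m E\|_*\le\omega^\ell\|\m V\|_*\le\tfrac\gamma3\big(\|\m Q\|_*+\|\m E\|_*\big)\le\tfrac13\|\m X\|_F+\tfrac23\|\m E\|_* .
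\]
All terms are finite, so $\|\m E\|_*\le\|\m X\|_F$. Then $\|\m U\|_*\le2\max A\cdot\|\m X\|_F$.
\end{proof}

We next split $f$ into localized pieces. Let $M=\lceil C_1L/s_0^2\rceil$, where $C_1$ is a large absolute constant. Divide $[0,\pi]$ into $\lceil\pi/s_0\rceil$ equal intervals with midpoints $\theta_m$. Put
\[
t_m=\max\{\tau(\theta_m,s_0),M\},\qquad \Delta_m(\theta)=\dist(\theta,\pm\theta_m+2\pi\mathbb Z).
\]
For $0<t\le t_{\max}=\max_mt_m$, define
\[
\Delta^t=\min_{m:\,t_m\ge t}\Delta_m,\qquad H(t)=\Big\langle\log\frac{8\pi}{s_0+\Delta^t}\Big\rangle\ge1 .
\]

\begin{lemma}\label{lem:local}
(a) There are real polynomials $f_m$ of degree at most $3t_m$ such that $|f-\sum_mf_m|\le3\eps/2$ on $\Lambda$, and
\begin{equation}\label{eq:growth}
|f_m(\cos(\theta+\ii s))|\le6t_m\exp\big(3t_ms-t_m(\Delta_m(\theta)-s_0)_+^2/10\big),\qquad0\le s\le1 .
\end{equation}
(b) We have $t_{\max}\le C(T+L)$ and $\sum_ttH(t)\le C(D+L)$, where $t$ runs over the numbers $2^k\le t_{\max}$, $k\in\mathbb Z$.
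\end{lemma}

\begin{proof}
(a) Let $p_m$ attain $\tau(\theta_m,s_0)$, and let $S_m$ be the symmetric periodic extension of the $m$-th interval. Put $\chi_m=\chi_{S_m,M}$, $\chi_m'=\chi_{\{\Delta_m\le s_0\},t_m}$ and $f_m=\chi_m\chi_m'p_m$. The $\chi_m$ sum to one, so $f-\sum_mf_m=\sum_m\chi_m(f-\chi_m'p_m)$.

Where $\Delta_m\le3s_0/4$, estimate \eqref{eq:cut} gives $|f-\chi'_mp_m|\le\eps+6t_me^{-t_ms_0^2/160}$. Elsewhere it gives $\chi_m\le3Me^{-Ms_0^2/160}$, while $|f-\chi'_mp_m|\le3$. For large $C_1$, the exponential terms contribute at most $\eps/2$ in total.

The trigonometric polynomial $\chi_mp_m$ has degree at most $2t_m$ and is bounded by $2$ on $\R$. It is therefore bounded by $2e^{2t_ms}$ at height $s$. Applying \eqref{eq:cut} to $\chi'_m$ gives \eqref{eq:growth}.

(b) By \eqref{eq:D}, $M\log(2\pi/s_0)\le C(T+L)$, which gives the first claim. Since $\Delta^t\le\pi$, we have $H(t)\le C\int_{s_0}^{2\pi}\avg{1_{\Delta^t\le s}}\,ds/s$. For $s\ge s_0$, inclusion of windows gives
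\[
\sum_tt\,1_{\Delta^t(\theta)\le s}\le2\max\{t_m:\Delta_m(\theta)\le s\}\le2M+2\tau(\theta,2s).
\]
Averaging over $\theta$ and integrating bounds the sum by $C(T+L+D)$, and $T\le D/\log 2$.
\end{proof}

At high accuracy we replace $f$ by a rational function with few poles, none of them needlessly close to $\Lambda$. Consider the profile
\[
\rho_*=\min_m\big(\sqrt{L/t_m}+(\Delta_m-s_0)_+\big),\qquad\text{which satisfies }\ cs_0^2\le\rho_*\le1 .
\]
We use the Adamjan--Arov--Krein (AAK) theorem~\cite{aak} in the following form. Let $G$ be bounded on the unit circle, and suppose that $\dist_{L^2}(Gv,H^2)\le\delta\|v\|_2$ for all $v$ in a subspace of $H^2$ of codimension at most $k$. Then $G$ is uniformly within $\delta$ of a quotient of an $H^\infty$ function by a Blaschke product with at most $k$ zeros. Its use on general contours follows Parfenov and Prokhorov~\cite{prokhorov}. Step 4 below is a scalar analogue of approximate diagonalization~\cite{davies}.

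\begin{lemma}\label{lem:rational}
There is an absolute $\alpha_0$ such that the following holds if $\eps<(2T)^{-\alpha_0}$. There are at most $R+1$ points $z_j=\cos(\vartheta_j+\ii\eta_j)$ with $c\rho_*(\vartheta_j)^2\le\eta_j\le CL$, coefficients $|\gamma_j|\le\eps^{-4}$, and a real $\gamma_0$ such that
\[
\Big|f(\lambda)-\gamma_0-\operatorname{Re}\sum_{j\ge1}\frac{\gamma_j}{1-\lambda/z_j}\Big|\le\eps^{2/3},\qquad\lambda\in\Lambda .
\]
\end{lemma}

\begin{proof}
Write $x\lesssim y$ for $x\le C(T+L)^Cy$. We take $\alpha_0$ so large that $e^L\le\eps^{-2}$ and that each such factor below is at most $\eps^{-1/100}$.

\emph{Step 1: continuation.} Let $\tilde f=\sum_mf_m$ and
\[
\cK_\kappa=\{\cos(\theta+\ii s):\theta\in\R,\ 0\le s\le\kappa\rho_*(\theta)^2\}.
\]
For fixed $\kappa$, the distance from $\cK_\kappa$ to the complement of $\cK_{2\kappa}$ is $\gtrsim1$. By \eqref{eq:growth}, $|\tilde f|\lesssim e^{L/10}\le\eps^{-1/5}$ on $\cK_{1/60}$. Cauchy's estimate then gives $|\tilde f[x,y]|\lesssim\eps^{-1/5}$ for $x,y\in\cK_{1/120}$.

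There is an absolute $\kappa>0$ with the following property.
\begin{quote}
$(*)$ If a Hilbert-space-valued polynomial has norm at most $\delta\in[\eps,1]$ on $\Lambda$ and at most $1/\eps$ on $\cK_{1/120}$, then it has norm at most $\delta\eps^{-1/10}$ on $\cK_\kappa$.
\end{quote}
Indeed, the logarithm of the norm is subharmonic. The cosine maps the upper half-disc with center $\theta$ and radius $\rho_*(\theta)^2/500$ into $\cK_{1/120}$. Seen from $\theta+\ii s$ with $s\le\kappa\rho_*(\theta)^2$, its arc has harmonic measure at most $C\kappa$. It suffices to have $C\kappa\le1/20$.

\emph{Step 2: low rank on a contour.} Apply Lemma~\ref{lem:contour} to $\sqrt\kappa\rho_*$, and let $\mathcal C$ be the image of the unit circle, oriented counterclockwise. It lies in $\cK_\kappa$ and encloses $\cK_{2\kappa'}$ for an absolute $\kappa'>0$.

We have $\sigma_{R+1}(\m H_{\tilde f})\le5\eps/2$. For polynomials of degree $\lesssim1$, the uniform norm on $\Lambda$ is $\lesssim$ the norm in $L^2(\mu)$ or $L^2(\mu')$. So \eqref{eq:dd} gives a subspace $\mathcal V\subset L^2(\mu')$ of dimension at most $R$ with $\dist(\tilde f[x,\cdot],\mathcal V)\lesssim\eps$ for all $x\in\Lambda$. By $(*)$, this distance is $\lesssim\eps^{9/10}$ for $x\in\mathcal C$.

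For $v\in H^2$ with $v(0)=0$, the polynomial part of $\tilde f\cdot(v\circ\varphi^{-1})$ at infinity is
\[
\Pi_v(y)=\frac1{2\pi\ii}\oint_{\mathcal C}\tilde f[x,y]\,v(\varphi^{-1}(x))\,dx .
\]
Thus $(\tilde f\circ\varphi)v-\Pi_v\circ\varphi\in H^2$. The conditions $v(0)=0$ and $\Pi_v\perp\mathcal V$ define a subspace of codimension at most $R+1$. For a unit vector $v$ in it, only the component of $\tilde f[x,\cdot]$ orthogonal to $\mathcal V$ contributes. Hence $|\Pi_v|\lesssim\eps^{9/10}$ on $\Lambda$. A second use of $(*)$ gives $|\Pi_v|\lesssim\eps^{4/5}$ on $\mathcal C$.

\emph{Step 3: a rational approximant.} Apply the AAK theorem to $\tilde f\circ\varphi$. It gives a function that is meromorphic outside $\mathcal C$, has at most $R+1$ poles there including infinity, and differs from $\tilde f$ by $\lesssim\eps^{4/5}$ on $\mathcal C$. Inside $\mathcal C$, its Cauchy integral is a rational function $r$ of degree at most $R+1$. We get $|r-\tilde f|\lesssim\eps^{4/5}$ on $\cK_{\kappa'}$, and in particular $|r|<1/\eps$ there. If $r$ is constant, we are done.

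\emph{Step 4: simple poles with bounded residues.} By the area formula,
\[
\int_{\mathbb C}\ \sum_{z:\,r(z)=\gamma}\big(|r'(z)|(1+|z|^2)\big)^{-2}\,d^2\gamma=\pi .
\]
So there is a regular value $\gamma\ne r(\infty)$, with $1/\eps\le|\gamma|\le2/\eps$, for which the sum is at most $\eps^2$. The function $\tilde r=\gamma r/(\gamma-r)$ is within $C\eps$ of $r$ on $\Lambda$. Its poles $z_j$ are simple and lie outside $\cK_{\kappa'}$. Its residues have modulus $|\gamma^2/r'(z_j)|\le4(1+|z_j|^2)/\eps$. Therefore
\[
\tilde r(\lambda)=\tilde r(0)+\sum_j\frac{\gamma_j'\lambda}{1-\lambda/z_j},\qquad|\gamma_j'|\lesssim1/\eps .
\]
Moving every pole with $|z_j|>\eps^{-2}$ to the point $\eps^{-2}$ changes this sum by $\lesssim\eps$ on $\Lambda$. All heights are then at most $CL$. Finally, write $\lambda/(1-\lambda/z)=z/(1-\lambda/z)-z$ and take real parts.
\end{proof}

\head{Lower Bounds} In the next three lemmas, $Q$ is an operator from Example~\ref{ex:Q}, and accuracy is required only on rings. Let $\psi(x)=x^2-1-2\log x\ge0$. For an invertible $k\times k$ matrix $\m G$, put
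\[
\Psi(\m G)=\sum_j\psi(\sigma_j(\m G))=\|\m G\|_F^2-k-2\log|\det\m G| .
\]

\begin{lemma}\label{lem:pencil}
Suppose protocol \eqref{eq:protocol} has accuracy $\eps'$. There is a real polynomial $p$, with $\deg p\le N$ and $|p-f|\le\eps'$ on $\Lambda$, that has the following property. For each eigenvalue $\lambda_*$ of a ring, there are a matrix $\m P(\lambda)=\m P_0-\lambda\m P_1$ with constant nonzero determinant, an affine vector $\m c(\lambda)$ and a constant vector $\m u$ such that, with $\m G=\m P^{-1}$, $\m g=\m G\m u$ and $\m h=\m c^\top\m G$, we have $p=c_0+\m c^\top\m g$ and
\begin{equation}\label{eq:budget}
\int\big(\Psi(\m G)+\|\m g\|^2\big)d\mu\le2NB,\qquad
\int\|\m h\|^2d\mu\le2\eps'^2,\qquad
\int\m g\m g^\top d\mu+\m g(\lambda_*)\m g(\lambda_*)^\top\preceq\m I .
\end{equation}
\end{lemma}

\begin{proof}
In this proof, let $\m E(t)=\m Q(t)-(1-\omega^2)\m V(t)$. By \eqref{eq:moments}, its rows are conditionally centered and independent, and $\varsigma_t^2:=\E\|\m E(t)\|_F^2=\omega^2\E\|\m Q(t)\|_F^2$. Solving \eqref{eq:protocol} gives
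\[
\m Q(t)=\m g^0_t(\m W)\m X+\sum_s\m G^0_{ts}(\m W)\m E(s).
\]
Here $\m G^0(\lambda)$ is the inverse of a unit lower-triangular matrix that is affine in $\lambda$, and $\m g^0=\m G^0\m u^0$ for a constant $\m u^0$. So $\E\m Y=p(\m W)\m X$ with $\deg p\le N$. Ring eigenvalues are dense in $\Lambda$, so testing on eigenvectors gives $|p-f|\le\eps'$.

Take a ring with more than $2N$ agents that has $\lambda_*$ as an eigenvalue. For each polynomial $q$ of degree at most $2N$, all diagonal entries of $q(\m W)$ equal $\int q\,d\mu$. Let $\m X$ have one nonzero column: a standard basis vector plus a unit eigenvector for $\lambda_*$ with a random sign. With $\m S=\operatorname{diag}(\varsigma_t)$, the Gram matrix $\m\Sigma_{st}=\E\operatorname{tr}(\m Q(s)^\top\m Q(t))$ is
\[
\m\Sigma=\int\m G^0\m S^2\m G^{0\top}d\mu+\int\m g^0\m g^{0\top}d(\mu+\delta_{\lambda_*}).
\]
If $t$ is the first round with $\varsigma_t=0$, this formula shows that $\m V(t)$ vanishes identically, and the round can be deleted. So we may assume that $\m S$ is invertible.

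Put $\m G=\m\Sigma^{-1/2}\m G^0\m S$, $\m u=\m S^{-1}\m u^0$ and $\m c=\m\Sigma^{1/2}(c_t+\lambda c'_t)_t$. Then
\[
\int\m G\m G^\top d\mu+\int\m g\m g^\top d(\mu+\delta_{\lambda_*})=\m I,
\]
which gives the third inequality in \eqref{eq:budget}. Hadamard's inequality gives $\det\m G=\prod_t\varsigma_t/\sqrt{\det\m\Sigma}\ge\omega^N$. Taking traces now gives the first inequality. The compression errors contribute $\int\|\m h\|^2d\mu$ to the mean squared output error, which is at most $\eps'^2\E\|\m X\|_F^2=2\eps'^2$.
\end{proof}

The next lemma is the core of the lower bound. We feed the output of the protocol back into its input. This turns the solutions of $p(z)=\gamma$ into eigenvalues, and each eigenvalue near $\Lambda$ uses up part of the budget $NB$.

\begin{lemma}\label{lem:D}
If a protocol has accuracy $\eps/2$, then $D\le C(NB+L/s_0)$.
\end{lemma}

\begin{proof}
We may assume $NB\le D$. Apply Lemma~\ref{lem:pencil}, and note that $|p|\le1+\eps/2$ on $\Lambda$. Let $\kappa$ be a small absolute constant and put $\Xi=10(1+NB)/(\kappa s_0)$. Then $\log\Xi\le CL$. By \eqref{eq:budget} and Markov's inequality, the set $\Lambda_0=\{\lambda\in\Lambda:\|\m g\|\|\m h\|\le\Xi\}$ has $\mu(\Lambda\setminus\Lambda_0)\le\kappa s_0/10$.

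\emph{Step 1: feedback.} Let $\gamma$ be uniform on the circle $|\gamma|=\Xi$. The matrix $\m P_\gamma=\m P-\m u\m c^\top/(\gamma-c_0)$ is affine in $\lambda$, and the rank-one update formulas give
\[
\m P_\gamma^{-1}=\m G+\frac{\m g\m h}{\gamma-p},\qquad\det\m P_\gamma=\det\m P\cdot\frac{\gamma-p}{\gamma-c_0}.
\]
For $\lambda\in\Lambda$ we have $\E_\gamma(\gamma-p)^{-1}=0$ and $\E_\gamma\log|\gamma-p|=\log\Xi\le\E_\gamma\log|\gamma-c_0|$. Hence $\E_\gamma\Psi(\m P_\gamma^{-1})\le\Psi(\m G)+4$ on $\Lambda_0$.

By the generalized Schur decomposition~\cite{gvl}, multiplication by two constant unitary matrices makes $\m P_\gamma(\lambda)$ triangular for all $\lambda$. Call its diagonal entries $\pi_j(\lambda)$. They are affine, and their zeros are the roots of $p=\gamma$, with multiplicity. Dropping off-diagonal entries gives $\Psi(\m P_\gamma^{-1})\ge\sum_j\psi(1/|\pi_j|)$. Thus
\begin{equation}\label{eq:diag}
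\E_\gamma\sum_j\int_{\Lambda_0}\psi(1/|\pi_j|)\,d\mu\le2NB+4 .
\end{equation}

\emph{Step 2: the cost of one root.} Let $z$ have height $y\le4\pi\kappa$, and put $\varrho=y+\kappa s_0$. We claim that, for every $x>0$,
\[
\int_{\Lambda_0}\psi\big(x/|z-\lambda|\big)\,d\mu\ge c\log(1/\varrho).
\]
There is a subset of $\Lambda_0$ of measure at least $c\varrho$ on which $|z-\lambda|\le C\varrho$. If $x\ge\varrho^{1/4}$, it contributes at least $c\varrho^{-1/2}$. There is also a subset of measure at least $1/5$ on which $|z-\lambda|\ge1/2$. If $x<\varrho^{1/4}$, the integrand there is at least $\frac12\log(1/\varrho)-3$. For small $\kappa$, either case proves the claim.

Let $\nu(y)$ be the expected number of roots of $p=\gamma$ with height at most $y$. The claim and \eqref{eq:diag} give
\begin{equation}\label{eq:count}
\int_{\kappa s_0}^{4\pi\kappa}\nu(y)\,\frac{dy}y\le C(NB+1).
\end{equation}

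\emph{Step 3: growth of $p$.} The function
\[
u(\zeta)=\log^+\big(|p(\cos\zeta)|/\Xi\big)=\E_\gamma\log|1-p(\cos\zeta)/\gamma|
\]
is subharmonic, nonnegative, even in $\operatorname{Re}\zeta$, and zero on $\R$. If $z$ has height $y'$, then $\avg{\log|\cos(\cdot+\ii y)-z|}=\max\{y,y'\}-\log2$. Summing over roots gives $\avg{u(\cdot+\ii y)}=\int_0^y\nu\le y\nu(y)$.

Fix $s\in[s_0,2\pi]$, and define
\[
U(\theta)=\sup_{x\in\R}\frac{u(\theta+x+\ii\kappa s)}{1+x^2/s^2}.
\]
The sub-mean inequality on discs of radius $\kappa s$ gives
\[
U(\theta)\le\frac C{s^2}\int_\R\int_0^{2\kappa s}\frac{u(\theta+x+\ii y)}{1+x^2/s^2}\,dy\,dx .
\]
Averaging over $\theta$, we obtain $\avg U\le Cs\,\nu(2\kappa s)$.

\emph{Step 4: local degrees.} Fix $\theta$ and write $U=U(\theta)$. Let $\Delta(x)=\dist(x,\pm\theta+2\pi\mathbb Z)$, and let $\chi=\chi_{\{\Delta\le2s\},M'}$ with $M'=\lceil C_2(U+L)/s^2\rceil$. For large $C_2$, estimate \eqref{eq:cut} gives $1-\chi\le\eps/10$ where $\Delta\le s$. At the point $x+\ii\kappa s$ it gives
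\[
|\chi p|\le3M'\,\Xi\exp\Big(U\big(1+\Delta^2/s^2\big)+M'\kappa^2s^2-M'(\Delta-2s)_+^2/10\Big)\le e^{C(U+L)},
\]
where we used $\Delta^2\le8s^2+2(\Delta-2s)_+^2$. The $k$-th Fourier coefficient of $\chi p$ is therefore at most $e^{C(U+L)-|k|\kappa s}$ in modulus. Truncating at degree $C(U+L)/s$ changes $\chi p$ by at most $\eps/10$ on $\R$.

The truncation is bounded by $2$, and it is within $\eps$ of $f$ on the window. Hence $\tau(\theta,s)\le C(U(\theta)+L)/s$. By Step 3, $\avg{\tau(\cdot,s)}\le C\nu(2\kappa s)+CL/s$. Integrating against $ds/s$ and using \eqref{eq:count} completes the proof.
\end{proof}

\begin{lemma}\label{lem:R}
If $\eps\le\eps_0$ and a protocol has accuracy $\eps^2$, then $NB\ge c(R+1)\log(1/\eps)$.
\end{lemma}

\begin{proof}
Since $T\ge1$, no constant is within $\eps$ of $f$. We can therefore apply Lemma~\ref{lem:pencil} with a point $\lambda_*$ at which $|p(\lambda_*)-c_0|\ge\eps/2$.

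The intervals $[-1,-\frac12]$ and $[\frac12,1]$ each have $\mu$-measure $1/3$. By Markov's inequality they contain points $\lambda_1$ and $\lambda_2$, respectively, at which $\Psi(\m G)\le14NB$ and $\|\m h\|^2\le14\eps^4$. Since $\psi\ge0$ and $\psi(1/x)\ge2\log x-1$,
\[
\sigma_k(\m P(\lambda_j))\le2e^{7NB/k},\qquad k\ge1,\quad j=1,2 .
\]
The affine vector $\m c^\top=\m h\m P$ thus has norm at most $C\eps^2e^{7NB}$ at both points, and hence on all of $\Lambda$. Also $\|\m g(\lambda_*)\|\le1$. So $\eps/2\le C\eps^2e^{7NB}$, which proves the lemma for $R\le1$.

Now let $R\ge2$ and $k=\lfloor R/2\rfloor$. We have $\m P_1=(\m P(\lambda_1)-\m P(\lambda_2))/(\lambda_2-\lambda_1)$, so Weyl's inequality gives $\sigma_{2k-1}(\m P_1)\le4e^{7NB/k}$. With $\m c'$ the constant derivative of $\m c$, the resolvent identity gives
\[
p[x,y]=\m h(x)\m P_1\m g(y)+\m c'^\top\m g(y).
\]
The last term has rank at most one. By \eqref{eq:dd}, \eqref{eq:budget} and $\mu'\le2\mu$,
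\[
\eps<\sigma_{2k}(\m H_f)\le\eps^2+\sigma_{2k}(\m H_p)\le C\eps^2e^{7NB/k}.
\]
Taking logarithms proves the lemma.
\end{proof}

We can now prove the theorems.

\begin{proof}[Proof for Theorem~\ref{thm:poly}]
\emph{Lower bound.} Lemma~\ref{lem:pencil} gives $N\ge T$. Since $L\le(1+\alpha)\log T$, we have $L/s_0=o(T)$ as $T\to\infty$. As $D\ge T\log2$, Lemma~\ref{lem:D} gives $NB\ge cD$ for $T\ge T_\alpha$.

\emph{Upper bound.} We prove it under the weaker assumptions $T\ge1$ and $\eps\ge(2T)^{-\alpha}$. They imply $L\le C_\alpha\log(2\pi/s_0)$ and $L\le C_\alpha T$.

Group the pieces of Lemma~\ref{lem:local} by the power of two $t$ with $t\le t_m<2t$. Let $P$ be the sum of one group, so $\deg P<6t$. Use the profile $\rho=(s_0^2+(\Delta^t-s_0)_+)/20$. Since $\rho\ge c(s_0+\Delta^t)^2$, we have $\avg{\log(1/\rho)}\le CH(t)$.

Note that $t_ms_0^4\le Ms_0^2$. On the unit circle, \eqref{eq:growth} and Lemma~\ref{lem:contour}(a) therefore give, for each piece in the group,
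\[
|f_m\circ\varphi|\le6t_m\exp\big(Ms_0^2/60-t_m(\Delta_m-s_0)_+^2/12\big).
\]
Put $\delta=c_2\eps s_0^9$ with $c_2$ small. Then $|P\circ\varphi|\le e^{CL}$ on the whole circle. For large $C_1$, also $|P\circ\varphi|\le\delta$ wherever $\Delta^t\ge2s_0$. Let $\beta$ be the outer function with modulus $\min\{1,\delta/|P\circ\varphi|\}$. Since $d\theta/d\xi\ge2/3$ along the contour,
\[
\log(1/\beta(0))\le CL\avg{1_{\Delta^t<2s_0}}\le C_\alpha H(t).
\]

Run Algorithm~\ref{alg} for $K=6t$ steps, and output the residue at $w=0$ of $P(1/b)(b'/b)\m U(w)$. This is a real linear combination of $\m U(0),\dots,\m U(\deg P)$. Using $b$ as a local coordinate shows that the term $\m X$ in \eqref{eq:U} contributes exactly $P(\m W)\m X$. The term $\beta\m E$ contributes
\[
-\frac1{2\pi\ii}\oint_{|w|=1}P(\varphi)\,\beta\,\varphi'\,(\varphi\m I-\m W)^{-1}\m E(w)\,dw .
\]
By Lemmas~\ref{lem:contour} and~\ref{lem:alg}, its root mean square norm is at most $C\delta s_0^{-8}\|\m X\|_F$.

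There are at most $\lceil\pi/s_0\rceil$ groups, so these errors total at most $\frac\eps2\|\m X\|_F$. The sum of the outputs thus has accuracy $2\eps$. By Lemmas~\ref{lem:alg} and~\ref{lem:local}(b), the number of rounds is at most $\sum_t6t(1+C_\alpha H(t)/B)\le C_\alpha(T+D/B)$.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:all}]
\emph{Lower bound.} Again $N\ge T$. For every $\delta>0$, Young's inequality gives
\[
L/s_0=\max\{L,L^{3/4}T^{1/4}\}\le\delta T+C_\delta\log(1/\eps).
\]
With $\delta$ small, Lemma~\ref{lem:D} and $D\ge T\log2$ yield $D\le C(NB+\log(1/\eps))$. Lemma~\ref{lem:R} then gives $\Gamma\le CNB$.

\emph{Upper bound.} If $\eps\ge(2T)^{-\alpha_0}$, the previous proof applies, because $2\eps\le\sqrt\eps$. Otherwise $L\le2\log(1/\eps)$, and we use Lemma~\ref{lem:rational}.

Group the poles by the number $\eta=2^k$, $k\in\mathbb Z$, with $\eta\le\eta_j<2\eta$. Then $cL/t_{\max}\le\eta\le CL$. For a group of $m_\eta$ poles, let $Z=\{\pm\vartheta_j\}+2\pi\mathbb Z$, and use the profile $\rho=\min\{1,\sqrt\eta+\dist(\cdot,Z)\}$. By Lemma~\ref{lem:contour}(b), $z_j=\varphi(w_j)$ with $\eta/2\le\log(1/|w_j|)\le2\eta$.

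Let $\beta$ be the Blaschke product with zeros at the $w_j$ and their conjugates, normalized so that $\beta(0)>0$. Then $\log(1/\beta(0))\le4m_\eta\eta$. At the points $w_j$, the compression errors cancel exactly in \eqref{eq:U}:
\[
\m U(w_j)=(\m I-\m W/z_j)^{-1}\m X .
\]
The agents compute $\sum_{t<K}w_j^t\m U(t)$. In root mean square, it differs from $\m U(w_j)$ by at most
\[
|w_j|^K(1-|w_j|^2)^{-1/2}\|\m U\|_*\le e^{CL-K\eta/2}\|\m X\|_F .
\]
Take $K=\lceil C_3L/\eta\rceil$ with $C_3$ large, and combine these sums with the coefficients of Lemma~\ref{lem:rational}. The result has accuracy $\eps^{2/3}+\eps\le\sqrt\eps$. By Lemma~\ref{lem:alg}, the group uses at most
\begin{equation}\label{eq:group}
\frac{CL}\eta+\frac CB\Big(\frac L\eta\big(1+\avg{\log(1/\rho)}\big)+m_\eta L\Big)
\end{equation}
rounds.

It remains to add up \eqref{eq:group}. Each pole in the group satisfies $\rho_*(\vartheta_j)^2\le C\eta$. So there is an index $m$ with $t_m\ge c_3L/\eta$ and $\Delta_m(\vartheta_j)\le s_0+C\sqrt\eta$, where $c_3$ is absolute. Since $\rho_*\ge cs_0^2$, we also have $s_0\le C\eta^{1/4}$. Let $t$ be the largest power of two that is at most $c_3L/\eta$. Then $t\le t_{\max}$ and $s_0+\Delta^t\le C\sqrt\rho$. Hence $1+\avg{\log(1/\rho)}\le CH(t)$.

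Different groups have different values of $t$, and $L/\eta\le Ct$. By Lemma~\ref{lem:local}(b), the total number of rounds is at most $C(T+L)+C(D+(R+1)L)/B$.
\end{proof}

\section{Worked Examples}\label{sec:examples}

We now derive Table~\ref{tab}. Throughout, $\omega\in[1/2,1)$ and $\eps$ is small. The estimates of Jackson and Bernstein used below can be found in~\cite{dl}.

\head{Diffusion and consensus} Let $f(\lambda)=e^{-t(1-\lambda)}$ with $t\ge\log(1/\eps)$. The classical polynomial and rational approximations of the exponential~\cite{sv} give $T\le C\sqrt{t\log(1/\eps)}$ and $R\le C\log(1/\eps)$. The second bound uses that a rational function of degree $k$ has Hankel rank at most $k$.

Put $x=\sqrt{\log(1/\eps)/t}$. The zero polynomial works on every window that avoids $[-Cx,Cx]$ modulo $2\pi$. So $\avg{\tau(\cdot,s)}\le CT(s+x)$. Since $s_0\ge cx^{1/4}$, we get $D\le CT$, and Theorem~\ref{thm:all} gives the first row.

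For a network with spectral gap at least $\delta$, the choice $t=\log(1/\eps)/\delta$ computes the average with error $O(\eps)\|\m X\|_F$. Metropolis--Hastings weights have $\delta\ge c/n^2$~\cite{olshevsky,scg}. For $\eps\ge e^{-n}$ this takes $O(n\log(1/\eps)/(1-\omega))$ rounds, with no condition linking $\omega$ to $n$.

\head{A nonsmooth filter} For $f(\lambda)=|\lambda|$, Bernstein's theorem gives $T=\Theta(1/\eps)$. Windows that avoid $\lambda=0$ have local degree at most one, so $D=\Theta(T)$. Theorem~\ref{thm:poly} gives the second row.

\head{Several bands} Cut $[0,\pi]$ into at least two bands, of lengths $\pi p_j$. Let $f(\cos\theta)$ equal $0$ and $1$ on alternate bands, with linear ramps of width $\eta\le\min_jp_j$ centered at the cuts. Fix $\eps$ and let $\eta$ be small. Jackson's theorem gives $T=O(1/\eta)$. By Bernstein's inequality, the local degree is $\Omega(1/\eta)$ on any window that contains a ramp. It is zero on windows that meet no ramp. Also $\log(1/s_0)=\Theta(\log(1/\eta))$. With $\Delta$ the distance to the cuts, we obtain
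\[
D=\Theta\Big(T\Big\langle\log\frac{2\pi}{\max\{\eta,\Delta\}}\Big\rangle\Big)=\Theta\Big(T\Big(1+\sum_jp_j\log\frac1{p_j}\Big)\Big).
\]
By Theorem~\ref{thm:poly}, the overhead is of the order of one plus the Shannon entropy of the band widths. For example, it stays bounded for any number of octave bands.

\head{Waves} Let $f(\lambda)=\cos(k\arccos\lambda)$, which performs $k$ steps of the discrete wave equation. Here $T=R=k$. Bernstein's inequality gives $\tau(\theta,s)\ge ck$ for all $\theta$ and all $s\ge\pi/k$. So $D=\Theta(k\log(2\pi/s_0))$ and $\Gamma=\Theta(k\log(k/\eps))$. By Theorem~\ref{thm:all}, repeated compression is optimal for this filter. Both terms of $\Gamma$ are needed: $D$ dominates when $\eps$ is fixed, and the Hankel term dominates when $k$ is fixed.

\section{Conclusions}\label{sec:end}

For linear protocols with common coefficients, the price of compression depends on how widely the difficulty of a filter is spread over the spectrum, and on its Hankel rank. Consensus can be both scalable and compressed because its difficulty sits at one point of the spectrum. Wave propagation is hard at every point, and no choice of momentum or error feedback avoids its logarithmic overhead.

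Our bounds are worst-case over networks. The lower bounds do not cover nonlinear coding or protocols that route along a known topology. The upper bounds assume exact local arithmetic and let the agents store their message history. Reducing this memory, and removing the change of accuracy in Theorem~\ref{thm:all}, remain open.

\begin{thebibliography}{99}\small
\bibitem{scg} M.~T. Toghani and C.~A. Uribe, ``Scalable average consensus with compressed communications,'' arXiv:2109.06996, 2021.
\bibitem{shuman} D.~I. Shuman, P.~Vandergheynst, D.~Kressner, and P.~Frossard, ``Distributed signal processing via Chebyshev polynomial approximation,'' \emph{IEEE Trans. Signal Inf. Process. Netw.}, 2018.
\bibitem{olshevsky} A.~Olshevsky, ``Linear time average consensus and distributed optimization on fixed graphs,'' \emph{SIAM J. Control Optim.}, 2017.
\bibitem{choco} A.~Koloskova, S.~U. Stich, and M.~Jaggi, ``Decentralized stochastic optimization and gossip algorithms with compressed communication,'' \emph{ICML}, 2019.
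\bibitem{ascent} S.~Yang, W.~Yang, W.~Jiang, Y.~Wan, and L.~Zhang, ``Optimal regret for communication-efficient decentralized online learning,'' arXiv:2610.38334, 2026.
\bibitem{fcc} X.~Huang, Y.~Chen, W.~Yin, and K.~Yuan, ``Lower bounds and nearly optimal algorithms in distributed learning with communication compression,'' \emph{NeurIPS}, 2022.
\bibitem{mms} C.~Musco, C.~Musco, and A.~Sidford, ``Stability of the Lanczos method for matrix function approximation,'' \emph{SODA}, 2018.
\bibitem{nobre} I.~C.~M. Nobre and P.~Frossard, ``Optimized quantization in distributed graph signal filtering,'' arXiv:1909.12725, 2019.
\bibitem{saad} L.~Ben Saad, B.~Beferull-Lozano, and E.~Isufi, ``Quantization analysis and robust design for distributed graph filters,'' arXiv:2004.06692, 2020.
\bibitem{zheng} X.~X. Zheng et al., ``Quantitative error feedback for quantization noise reduction of filtering over graphs,'' arXiv:2506.01404, 2025.
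\bibitem{nv} W.~Niethammer and R.~S. Varga, ``The analysis of $k$-step iterative methods for linear systems from summability theory,'' \emph{Numer. Math.}, 1983.
\bibitem{gc} M.~A. Gerzon and P.~G. Craven, ``Optimal noise shaping and dither of digital signals,'' \emph{87th AES Convention}, 1989.
\bibitem{aak} V.~M. Adamjan, D.~Z. Arov, and M.~G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem,'' \emph{Math. USSR Sb.}, 1971.
\bibitem{prokhorov} V.~A. Prokhorov, ``On a theorem of Adamyan, Arov, and Krein,'' \emph{Mat. Sb.}, 1993.
\bibitem{davies} E.~B. Davies, ``Approximate diagonalization,'' \emph{SIAM J. Matrix Anal. Appl.}, 2007.
\bibitem{gvl} G.~H. Golub and C.~F. Van Loan, \emph{Matrix Computations}, 4th ed., Johns Hopkins University Press, 2013, Sec.~7.7.
\bibitem{dl} R.~A. DeVore and G.~G. Lorentz, \emph{Constructive Approximation}, Springer, 1993.
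\bibitem{sv} S.~Sachdeva and N.~K. Vishnoi, ``Faster algorithms via approximation theory,'' \emph{Found. Trends Theor. Comput. Sci.}, 2014.
\end{thebibliography}

\end{document}
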